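# Polynomial iteration with locally varying degree and smoothing in two-level methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a three-term recurrence for symmetric positive definite systems in which every unknown has its own polynomial degree. Let $A$ be an $N\times N$ matrix with diagonal $D$ and a bounded number of nonzeros per row. With suitable degrees, the recurrence halves the energy norm of every error in $O(S(A))$ arithmetic operations, where $S(A)=\max_v\|D^{1/2}v\|_{2/3}/\|v\|_A$. This number lies between $N$ and the Chebyshev bound $N\sqrt{\kappa(D^{-1}A)}$. With high probability, a randomized algorithm finds such degrees from the matrix alone in $O(S(A)\log^5S(A))$ operations. For every $A$, the work of the recurrence is optimal up to one logarithm among iterations with nested sweeps and fixed coefficients that contract for all diagonal shifts $A+Z$, $0\preceq Z\preceq D$. If a coarse space has a local approximation and stability property, the recurrence also gives a uniformly convergent two-level method. Its smoothing cost is proportional to the sum of the local coarsening ratios.

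## 1. Introduction

Polynomial iterations for a symmetric positive definite (SPD) system $Au=f$ replace $x^{-1}$ by a polynomial on an interval containing the spectrum of $D^{-1}A$, where $D$ is the diagonal of $A$. The required degree is of order $\sqrt\kappa$, with $\kappa=\kappa(D^{-1}A)$. Hence a sparse system with $N$ unknowns costs $O(N\sqrt\kappa)$ operations per digit. Kraus, Vassilevski and Zikatanov [7] derived a three-term recurrence for the best uniform approximation to $x^{-1}$. They showed that a smoother of degree $(H/h)\ln(H/h)$ compensates for a coarsening ratio $H/h$ in a two-level method. Other polynomials avoid the logarithm [10, 16].

These methods spend the same degree on every unknown, even when the slowly converging errors live on a small part of the mesh. We let the degree vary from one unknown to the next and show that the resulting cost is governed by

$$
S(A)=\max_{v\ne0}\frac{\|D^{1/2}v\|_{2/3}}{\|v\|_A},\qquad \|w\|_{2/3}=\Big(\sum_i|w_i|^{2/3}\Big)^{3/2}. \tag{1.1}
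$$

One always has $N\le S(A)\le N\sqrt\kappa$. A vector with $s$ nonzero entries and Rayleigh quotient $\mu=\|v\|_A^2/\|v\|_D^2$ gives a ratio of at most $s/\sqrt\mu$ in (1.1). The same vector forces $N\sqrt\kappa\ge N/\sqrt\mu$.

Our main result (Corollary 5.3) concerns SPD matrices with a bounded number of nonzeros per row. Every such system can be solved to relative accuracy $\varepsilon$ in the energy norm, with probability at least $1-1/N$, in

$$
O\big(S(A)\,[\log^5S(A)+\log(1/\varepsilon)]\big)
$$

exact arithmetic operations. No spectral or geometric information is needed. Randomness enters only in a setup phase that selects the degrees, after which the iteration is deterministic and linear.

We also prove a lower bound of order $S(A)/\log S(A)$ for each individual matrix (Theorem 3.3). It applies to iterations with nested sweeps and fixed coefficients that contract on a whole interval of diagonal shifts of $A$. Finally, we prove a local version of the smoothing property of [7]. Under a local form of the assumption made there on the coarse space, the smoothing work per unknown becomes the mean of the local ratios $H/h$ in place of their maximum (Theorem 4.3).

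The closest earlier result is accelerated coordinate descent with nonuniform sampling [3, 13]. Given numbers $\nu_i$ with $\operatorname{diag}(a_{ii}/\nu_i^2)\preceq A$, that method reaches expected accuracy $\varepsilon$ after $O(\sum_i\nu_i\log(1/\varepsilon))$ randomly chosen row evaluations, with no sparsity assumption. For sparse matrices we obtain this count deterministically, whatever the number of distinct $\nu_i$. We also identify the best possible $\sum_i\nu_i$ and compute nearly optimal $\nu_i$ at nearly that cost. Optimal diagonal preconditioning [5] addresses a different problem: for sparse matrices it improves $\kappa$ by at most a constant factor [15]. Diagonally dominant systems can be solved in nearly linear time [14], but we assume no such structure.

Several of our tools have precedents. Evaluating parts of an operator at different rates is the idea of local time stepping [4] and gradient sliding [8]. Integrating a force along a piecewise linear trajectory to obtain an exact energy identity appears in [11]. Theorem 3.2 is a finite-dimensional case of Maurey's factorization theorem [12]. The setup uses trace potentials and a continuation in a shift, as do algorithms for structured semidefinite programs [2, 5, 6].

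Section 2 introduces the recurrence and proves its basic estimate. Section 3 determines the optimal degrees and gives the lower bound. Two-level methods and finite element problems are treated in Section 4. Section 5 shows how to compute the degrees, with one implementation step deferred to the appendix. The constants are not optimized, and we report no numerical tests.

## 2. A three-term recurrence with local degrees

Throughout, $A\in\mathbb R^{N\times N}$ is SPD, $N\ge2$, and each row has at most $n_z$ nonzeros. Constants in $O(\cdot)$ may depend on $n_z$. We write $\|v\|_X^2=v^TXv$, and $X\preceq Y$ means that $Y-X$ is positive semidefinite. The role of the spectral interval is played by

$$
\mathcal I(A)=\{A+Z:\ Z\text{ diagonal},\ 0\preceq Z\preceq D\}.
$$

The entries of $D^{-1/2}AD^{-1/2}$ have modulus at most one. Hence

$$
\|D^{-1/2}BD^{-1/2}\|_{\ell_\infty}\le\lambda:=n_z+1\qquad\text{for all }B\in\mathcal I(A). \tag{2.1}
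$$

For a vector $\nu$ with positive entries, put $D_\nu=\operatorname{diag}(a_{ii}/\nu_i^2)$. If $D_\nu\preceq A$, then necessarily $\nu_i\ge1$, and $\nu_i^2$ may be regarded as a condition number attached to the unknown $i$.

### 2.1. The algorithm

Assign to each unknown a degree $m_i\ge16$ that is a power of two. We call the degrees *$q$-graded* if $m_j\le q\,m_i$ whenever $a_{ij}\neq0$, and we then set

$$
\theta=\frac1{45\,\lambda\,q^{3/2}}. \tag{2.2}
$$

The unknown $i$ takes successive values $x_i^0,\dots,x_i^{m_i}$. Let $x_i(t)$, $0\le t\le1$, be the piecewise linear function with $x_i(k/m_i)=x_i^k$.

**Algorithm 2.1.** Let $B\in\mathcal I(A)$, and let $v$ approximate the solution of $Bu=f$.

1. Set $x_i^0=x_i^1=v_i$ and $r_i^{-1}=0$ for all $i$.
2. For all $i$ and $0\le k\le m_i-2$, in increasing order of the time $(k+1)/m_i$, compute
$$
r_i^k=m_i\int_{k/m_i}^{(k+1)/m_i}\big(f-Bx(t)\big)_i\,dt, \tag{2.3}
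$$
$$
x_i^{k+2}=2x_i^{k+1}-x_i^k+\frac{\theta}{a_{ii}}\big(2r_i^k-r_i^{k-1}\big). \tag{2.4}
$$
3. Return $w=\int_0^1x(t)\,dt$.

The algorithm is explicit. Indeed, the linear piece of $x_j$ that starts at time $l/m_j$ is determined at that time, so (2.3) uses only values computed strictly before $(k+1)/m_i$. The output has the form $w=v+R(B)(f-Bv)$ for a matrix $R(B)$. If all degrees equal $m$, then $I-R(B)B$ is a polynomial of degree $m-1$ in $D^{-1}B$.

To implement (2.3), let $X_j(t)=\int_0^tx_j$. Then $r_i^k$ is obtained from the values of $(BX)_i$ at two consecutive update times of $i$. Each $X_j(t)$ is found in $O(1)$ operations from data stored at the latest update of $j$. The unknowns updated at time $t$ are those with $m_it\in\mathbb Z$, and they form an initial segment of a list sorted by decreasing degree. Thus the algorithm takes $O(\sum_im_i)$ operations and $O(N)$ storage.

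### 2.2. Residual estimate

The next theorem shows that each residual is reduced according to its own degree. The constant does not depend on how many different degrees occur.

**Theorem 2.2.** *If the degrees are $q$-graded and $B\in\mathcal I(A)$, then the output of Algorithm 2.1 satisfies*

$$
\sum_{i}\frac{m_i^2}{a_{ii}}\,(f-Bw)_i^2\le\frac1\theta\,\|u-v\|_B^2. \tag{2.5}
$$

*Proof.* By diagonal scaling we may assume $D=I$. Define $r_i^{m_i-1}$ by (2.3) as well, and put

$$
d_i^k=r_i^k-r_i^{k-1},\qquad s_i^k=d_i^{k+1}-d_i^k,\qquad c_i^k=2r_i^k-r_i^{k-1}.
$$

We use the four norms

$$
G_0^2=\sum_i\sum_{k=1}^{m_i-2}(r_i^k)^2,\qquad G_1^2=\sum_i\sum_{k=1}^{m_i-1}(d_i^k)^2,
$$

$$
G_2^2=\sum_i\sum_{k=1}^{m_i-2}(s_i^k)^2,\qquad G_*^2=\sum_i\sum_{k=0}^{m_i-2}(c_i^k)^2.
$$

*Energy identity.* Let $\rho_i^k=\sum_{0\le l<k}r_i^l$. Summation of (2.4) gives

$$
x_i^{k+1}-x_i^k=\theta(\rho_i^k+r_i^{k-1}),\qquad 0\le k\le m_i-1 .
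$$

The derivative of $\|u-x(t)\|_B^2$ is $-2\dot x^T(f-Bx)$, and $\dot x_i$ is constant on each interval in (2.3). Therefore

$$
\|u-x(1)\|_B^2-\|u-v\|_B^2=-2\theta\sum_i\sum_{k=0}^{m_i-1}(\rho_i^k+r_i^{k-1})\,r_i^k .
$$

For a fixed $i$, which we omit from the notation,

$$
2\sum_{k=0}^{m-1}\rho^kr^k=(\rho^m)^2-\sum_{k=0}^{m-1}(r^k)^2,
$$

$$
\sum_{k=0}^{m-1}\big[(r^k)^2-2r^kr^{k-1}\big]=\sum_{k=1}^{m-1}(d^k)^2-\sum_{k=1}^{m-2}(r^k)^2 .
$$

Moreover, $\rho_i^{m_i}=m_i(f-Bw)_i$. We obtain

$$
\|u-x(1)\|_B^2+\theta\sum_im_i^2(f-Bw)_i^2=\|u-v\|_B^2+\theta\,(G_1^2-G_0^2). \tag{2.6}
$$

It remains to prove that $G_1\le G_0$.

*First differences.* For $1\le k\le m_i/2$ we have

$$
6d_i^k=r_i^{k+6}-r_i^k-\sum_{l=0}^5(6-l)\,s_i^{k+l}.
$$

All upper indices on the right lie in $[1,m_i-2]$, because $m_i\ge16$. Hence the $\ell_2$ norm of these $d_i^k$, taken over all $i$, is at most $(2G_0+21G_2)/6$. Reversing each sequence $r_i^0,\dots,r_i^{m_i-1}$ gives the same bound for $m_i/2\le k\le m_i-1$. Thus

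$$
G_1\le\frac{\sqrt2}{6}(2G_0+21G_2)\le\frac12G_0+5G_2. \tag{2.7}
$$

Also, $c_i^0=2(r_i^1-d_i^1)$, and $c_i^k=r_i^k+d_i^k$ for $k\ge1$. It follows that

$$
G_*\le\sqrt5\,(G_0+G_1). \tag{2.8}
$$

*Second differences.* Let $\beta\ge0$ be the quadratic B-spline with knots $0,1,2,3$, whose integer translates sum to one. Let $\xi$ be continuous and piecewise linear, with mean $\bar\xi^k$ on $[k/m,(k+1)/m]$. The integral formula for the third difference of a primitive of $\xi$ reads

$$
\bar\xi^{k+1}-2\bar\xi^k+\bar\xi^{k-1}=\frac1m\int\beta(mt-k+1)\,d\xi'(t).
$$

By (2.4), the slope of $x_j$ jumps by $\theta m_jc_j^l$ at time $(l+1)/m_j$, for $0\le l\le m_j-2$. Write $s_i$ and $c_j$ for the sequences that occur in $G_2$ and $G_*$. Then

$$
s_i=-\theta\sum_jb_{ij}\frac{m_j}{m_i}\,K_{ij}c_j,\qquad (K_{ij})_{kl}=\beta\Big(\frac{m_i(l+1)}{m_j}-k+1\Big).
$$

Suppose $b_{ij}\ne0$. The column sums of $K_{ij}$ are at most one. In a fixed row, the arguments of $\beta$ are distinct and lie in at most $\max\{1,m_j/m_i\}\le q$ cosets of $\mathbb Z$. Hence the row sums are at most $q$, and $\|K_{ij}\|_2\le\sqrt q$. This gives

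$$
\|s_i\|_2\le\theta q^{3/2}\sum_j|b_{ij}|\,\|c_j\|_2 .
$$

By (2.1), the symmetric matrix $(|b_{ij}|)$ has spectral norm at most $\lambda$. Therefore

$$
G_2\le\theta\lambda q^{3/2}G_*=G_*/45. \tag{2.9}
$$

Since $5\sqrt5/45<1/4$, the estimates (2.7)–(2.9) yield $G_1\le\frac12G_0+\frac14(G_0+G_1)$. Thus $G_1\le G_0$, and (2.6) proves the theorem. ∎

The grading condition costs only a constant factor.

**Corollary 2.3.** *For every $\nu\in[1,\infty)^N$ one can compute, in $O(\sum_i\nu_i)$ operations, a number $q$ and $q$-graded degrees with*

$$
\sum_im_i\le216\,n_z^{5/4}\sum_i\nu_i
$$

*such that*

$$
\|I-R(B)B\|_B\le\tfrac12\qquad\text{for all }B\in\mathcal I(A)\text{ with }D_\nu\preceq B. \tag{2.10}
$$

*Proof.* Let $q$ be the power of two in $[2n_z,4n_z)$. Then $\theta^{-1/2}\le27n_z^{5/4}$. Let $\widetilde m_i$ be the least power of two that is at least $2\nu_i\theta^{-1/2}$, and note that $\widetilde m_i\ge16$. Using distances in the graph of $A$, set

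$$
m_i=\max_j\ \widetilde m_j\,q^{-\operatorname{dist}(i,j)}.
$$

These are $q$-graded powers of two, and $m_i\ge\widetilde m_i$. They are computed by visiting the unknowns in decreasing order of their current degree and raising the degrees of neighbors where necessary. At most $n_z^k$ unknowns have distance $k$ from a given one, so

$$
\sum_im_i\le\sum_j\widetilde m_j\sum_{k\ge0}(n_z/q)^k\le8\,\theta^{-1/2}\sum_j\nu_j .
$$

Finally, let $r=f-Bw$. Since $B^{-1}\preceq D_\nu^{-1}$, Theorem 2.2 gives

$$
\|u-w\|_B^2=r^TB^{-1}r\le\sum_i\frac{\nu_i^2r_i^2}{a_{ii}}\le\frac\theta4\sum_i\frac{m_i^2r_i^2}{a_{ii}}\le\frac14\|u-v\|_B^2.\qquad∎
$$

## 3. Properties of the optimal degrees

Corollary 2.3 leads us to minimize $\sum_i\nu_i$ subject to $D_\nu\preceq A$. For use in two-level methods we include a matrix $F\in\mathbb R^{N\times N}$ and define

$$
S(A,F)=\max_{v\ne0}\frac{\|D^{1/2}Fv\|_{2/3}}{\|v\|_A},
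$$

so that $S(A)=S(A,I)$. Let $\lambda_{\min}$ be the least eigenvalue of $D^{-1}A$. Then

$$
N\le S(A)\le N\lambda_{\min}^{-1/2}\le N\sqrt\kappa. \tag{3.1}
$$

For the first inequality, take $D^{1/2}v$ to be a vector of independent random signs. The numerator in (1.1) is then $N^{3/2}$, while $\|v\|_A^2$ has mean $N$. The second inequality follows from $\|w\|_{2/3}\le N\|w\|_2$. The third holds because the largest eigenvalue of $D^{-1}A$ is at least one.

**Lemma 3.1.** *For every $X\succeq0$,*

$$
\sum_i\big(a_{ii}(FXF^T)_{ii}\big)^{1/3}\le\tfrac54\,S(A,F)^{2/3}\,(\operatorname{tr}AX)^{1/3}.
$$

*Proof.* Let $v$ be a centered Gaussian vector with covariance $X$, and take expectations in

$$
\sum_i|(D^{1/2}Fv)_i|^{2/3}\le S(A,F)^{2/3}(v^TAv)^{1/3}.
$$

The left side has mean $\gamma\sum_i(a_{ii}(FXF^T)_{ii})^{1/3}$, where $\gamma=2^{1/3}\Gamma(5/6)/\sqrt\pi=0.802\ldots>4/5$. By Jensen's inequality, the mean of $(v^TAv)^{1/3}$ is at most $(\operatorname{tr}AX)^{1/3}$. ∎

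**Theorem 3.2.** *Every positive $\nu$ with $F^TD_\nu F\preceq A$ satisfies $\sum_i\nu_i\ge S(A,F)$. Conversely, there is such a $\nu$ whose sum over the nonzero rows of $F$ is at most $\frac75S(A,F)$. In particular,*

$$
S(A)\le\min\Big\{\sum_i\nu_i:\ D_\nu\preceq A\Big\}\le\tfrac75\,S(A). \tag{3.2}
$$

*Proof.* With $w=Fv$, Hölder's inequality gives

$$
\sum_i(a_{ii}w_i^2)^{1/3}\le\Big(\sum_i\frac{a_{ii}w_i^2}{\nu_i^2}\Big)^{1/3}\Big(\sum_i\nu_i\Big)^{2/3}.
$$

This proves the first statement.

For the second, disregard the zero rows of $F$, on which $\nu_i$ is arbitrary, and put $\mu_i=\nu_i^{-2}$. We minimize the convex function $2\sum_i\mu_i^{-1/2}$ subject to $F^TD_\nu F\preceq A$, which is a linear matrix inequality in $\mu$. The feasible set is bounded and the objective tends to infinity as any $\mu_i\to0$, so a minimizer exists. Small positive $\mu$ are strictly feasible. Hence there is a Lagrange multiplier $X\succeq0$ with

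$$
a_{ii}(FXF^T)_{ii}=\nu_i^3,\qquad \operatorname{tr}AX=\operatorname{tr}(F^TD_\nu FX)=\sum_i\nu_i .
$$

For $W=\sum_i\nu_i$, Lemma 3.1 now gives $W\le\frac54S(A,F)^{2/3}W^{1/3}$. The claim follows because $(5/4)^{3/2}<7/5$. ∎

We next show that no iteration of the same kind can do much better. A *nested scheme* has index sets $I_1,\dots,I_T$, any two of which are comparable by inclusion. Applied to a matrix $B$ and a vector $f$, it computes in sweep $t$ one number $(Bw^{t,i})_i$ for each $i\in I_t$. The vectors $w^{t,i}$ are linear functions of $f$ and of the numbers computed in earlier sweeps. The output $R(B)f$ is a linear function of $f$ and of all the computed numbers.

The index sets and the linear functions may depend on $A$ in any way, but they may not depend on $B$. The *work* of the scheme is $W=N+\sum_t|I_t|$. It counts only row evaluations, and the term $N$ accounts for forming a residual.

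Ordinary polynomial iterations are nested schemes in which every $I_t$ contains all indices. Algorithm 2.1 is a nested scheme with work $\sum_im_i$. The definition excludes Gauss–Seidel orderings, as well as methods whose coefficients adapt to $B$, such as conjugate gradients.

**Theorem 3.3.** *Let $W(A)$ be the least work of a nested scheme for which $I-R(B)B$ has spectral radius at most $\frac12$ for all $B\in\mathcal I(A)$. Then*

$$
\frac{S(A)}{8\,(1+\log_2S(A))}\le W(A)\le303\,n_z^{5/4}S(A).
$$

*If every sweep of such a scheme contains all indices, its work is at least $N\lambda_{\min}^{-1/2}/8$.*

*Proof.* The upper bound follows from (3.2) and Corollary 2.3, since $A\preceq B$ for all $B\in\mathcal I(A)$.

For the lower bound, consider such a scheme with work $W$. Put $m_i=1+\#\{t:i\in I_t\}$, so that $W=\sum_im_i$. Group the indices into classes $C_j=\{i:2^{j-1}\le m_i<2^j\}$. The number $J$ of nonempty classes is at most $1+\log_2W$, and below $j$ runs over these classes.

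If some of the sets $I_t$ meet $C_j$, the smallest of them contains an index $i\in C_j$. By nestedness, this index belongs to all of them. Hence at most $2^j-2$ sweeps meet $C_j$.

Let $D^{(j)}$ agree with $D$ on $C_j$ and vanish elsewhere, and set

$$
B(z)=A+\sum_jz_jD^{(j)},\qquad E(z)=I-R(B(z))B(z).
$$

A sweep raises the degree in $z_j$ of the computed numbers by at most one, and does so only if it meets $C_j$. Thus $\operatorname{tr}E(z)^k$ is a polynomial of degree at most $k2^j$ in $z_j$. On $[0,1]^J$ its modulus is at most $N2^{-k}$.

By the extremal property of the Chebyshev polynomials $T_n$, a real polynomial $P$ of degree at most $n$ satisfies

$$
|P(-y)|\le T_n(1+2y)\max_{[0,1]}|P|\le e^{2n\sqrt y}\max_{[0,1]}|P|\qquad(y\ge0).
$$

Apply this in each variable in turn, with $y_j=\tau(4J2^j)^{-2}$ and $0\le\tau\le1$. The result is

$$
|\operatorname{tr}E(-y)^k|\le N\,(\sqrt e/2)^k\qquad\text{for all }k\geq 1.
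$$

The spectral radius of a matrix $E$ equals $\limsup_k|\operatorname{tr}E^k|^{1/k}$. Hence that of $E(-y)$ is less than one, and $B(-y)$ is nonsingular.

Now $B(-y)=A-\tau D_\nu$, where $\nu_i=4J2^j\le8Jm_i$ for $i\in C_j$. This symmetric matrix is nonsingular for all $\tau\in[0,1]$ and positive definite at $\tau=0$, so $D_\nu\preceq A$. Theorem 3.2 gives

$$
S(A)\le8JW\le8W(1+\log_2W).
$$

This implies the lower bound when $W\le S(A)$, and the bound is trivial otherwise.

If all sweeps are full, then $J=1$, and the $\nu_i$ are all equal and at most $8W/N$. The last claim then follows from $D_\nu\preceq A$. ∎

## 4. An application to two-level methods

Let $V_H\subset\mathbb R^N$ be a coarse space and $\pi_A$ the $A$-orthogonal projection onto it. An exact coarse correction followed by one step of a smoother $R$ has the error propagation operator

$$
E_{\rm TL}=(I-RA)(I-\pi_A).
$$

### 4.1. Convergence rate estimates

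Let $\nu\in[1,\infty)^N$ be arbitrary. We no longer require $D_\nu\preceq A$. The matrix $B=A+D_\nu$ belongs to $\mathcal I(A)$ and satisfies $D_\nu\preceq B$. We take as smoother the matrix

$$
R=R(A+D_\nu) \tag{4.1}
$$

from Corollary 2.3. One application costs $O(\sum_i\nu_i)$ operations. Its symmetrization is $\bar R=R+R^T-R^TAR$.

**Theorem 4.1.** *The matrix $\bar R$ is SPD, and for all $v$,*

$$
v^T\bar R^{-1}v\le\frac43\Big(\|v\|_A^2+\sum_i\frac{a_{ii}v_i^2}{\nu_i^2}\Big).
$$

*Proof.* By (2.10), $(I-RB)^TB(I-RB)\preceq\frac14B$. Expanding and multiplying by $B^{-1}$ on both sides gives $R+R^T-R^TBR\succeq\frac34B^{-1}$. Since $A\preceq B$, we conclude that $\bar R\succeq\frac34B^{-1}$. ∎

The smoothing property of [7] has a single factor $\ln^2m/m^2$ in place of the local factors $\nu_i^{-2}$. The passage from a smoothing property to a two-level estimate is standard.

**Theorem 4.2.** *Let $K\ge1$. Suppose that for every $v$ there is $v_H\in V_H$ with*

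$$
\|v-v_H\|_A^2+\|v-v_H\|_{D_\nu}^2\le K\|v\|_A^2. \tag{4.2}
$$

*Then the smoother (4.1) gives $\|E_{\rm TL}\|_A^2\le1-3/(4K)$.*

*In particular, let $Q:\mathbb R^N\to V_H$ be linear. There is a choice of $\nu$ for which this bound holds with $K=1+\|I-Q\|_A^2$, and for which smoothing costs $O(N+S(A,I-Q))$ operations.*

*Proof.* Let $v=(I-\pi_A)e$ and $B=A+D_\nu$. Then

$$
\|v\|_A^2=(Av)^T(v-v_H)\le\|Av\|_{B^{-1}}\sqrt K\,\|v\|_A .
$$

By Theorem 4.1,

$$
\|E_{\rm TL}e\|_A^2=\|v\|_A^2-\|Av\|_{\bar R}^2\le\Big(1-\frac3{4K}\Big)\|v\|_A^2,
$$

and $\|v\|_A\le\|e\|_A$.

For the last statement, apply Theorem 3.2 with $F=I-Q$. Replace $\nu_i$ by $\max\{1,\nu_i\}$ on the nonzero rows of $F$, and set $\nu_i=1$ on the other rows. Then (4.2) holds with $v_H=Qv$, and $\sum_i\nu_i\le N+\frac75S(A,F)$. ∎

### 4.2. Discretized PDE

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral domain with a shape-regular simplicial mesh. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal basis $\{\varphi_i\}$. Let $A$ be the stiffness matrix of $\int_\Omega\alpha\nabla u\cdot\nabla v$, where $\alpha$ takes an arbitrary value $\alpha_T>0$ on each element $T$. We identify functions with their nodal vectors. Shape regularity bounds $n_z$.

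Each element has a diameter $h_T$ and is assigned a coarse mesh size $H_T\ge h_T$. We use a local form of the approximation and stability assumption of [7]: for every $v\in V_h$ there is $v_H\in V_H$ such that

$$
\sum_T\alpha_TH_T^{-2}\|v-v_H\|_{L^2(T)}^2+\|v-v_H\|_A^2\le c_{as}\|v\|_A^2,\qquad c_{as}\ge1. \tag{4.3}
$$

**Theorem 4.3.** *Assume (4.3), and let $\nu_i$ be the largest ratio $H_T/h_T$ among the elements containing node $i$. Then the smoother (4.1) costs $O(\sum_TH_T/h_T)$ operations, and*

$$
\|E_{\rm TL}\|_A^2\le1-\frac{3}{4\,c_M\,c_{as}},
$$

*where $c_M\ge1$ depends only on shape regularity. The bound depends on the mesh sizes, the coarsening ratios and $\alpha$ only through $c_{as}$.*

*Proof.* The inverse inequality and the equivalence of an element mass matrix to its diagonal give

$$
\|w\|_{D_\nu}^2=\sum_T\alpha_T\sum_{i\in T}\frac{w_i^2}{\nu_i^2}\|\nabla\varphi_i\|_{L^2(T)}^2\le c_M\sum_T\alpha_TH_T^{-2}\|w\|_{L^2(T)}^2 .
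$$

Thus (4.2) holds with $K=c_Mc_{as}$. The cost follows from $\sum_i\nu_i\le(d+1)\sum_TH_T/h_T$. ∎

For example, take a planar mesh graded towards a corner, with $h_T\simeq h\sqrt{\varrho}$ at distance $\varrho\ge h^2$ from it and smallest elements of size $h^2$. Let $H_T=H$ be constant. Then $\sum_TH_T/h_T\simeq NH/h$, although the largest coarsening ratio is of order $H/h^2$.

Without a coarse space, $S(A)$ is controlled by integral means of the coefficient.

**Theorem 4.4.** *If the mesh is quasi-uniform with size $h$, then*

$$
S(A)\le C\,h^{-d-1}\Big(\|\alpha\|_{L^{d/(d+2)}(\Omega)}\,\|\alpha^{-1}\|_{L^1(\Omega)}\Big)^{1/2},
$$

*where $C$ depends only on the shape regularity and quasi-uniformity constants.*

*Proof.* We have $a_{ii}\le Ch^{d-2}\sum_{T\ni i}\alpha_T$. For linear $v$ we also have $\max_T|v|^{2/3}\le Ch^{-d}\int_T|v|^{2/3}$. These bounds and Hölder's inequality give

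$$
\|D^{1/2}v\|_{2/3}\le Ch^{-d-1}\Big(\int_\Omega\alpha^{1/3}|v|^{2/3}\Big)^{3/2}\le Ch^{-d-1}\|\alpha\|_{L^{d/(d+2)}}^{1/2}\|v\|_{L^{d/(d-1)}} .
$$

By the Sobolev and Cauchy–Schwarz inequalities,

$$
\|v\|_{L^{d/(d-1)}}\le C\|\nabla v\|_{L^1}\le C\|\alpha^{-1}\|_{L^1}^{1/2}\|v\|_A.\qquad∎
$$

To illustrate, fix $\Omega\subset\mathbb R^3$. Let $\alpha=N$ on about $N^{2/5}$ elements that touch neither each other nor the boundary, and let $\alpha=1$ elsewhere. Theorem 4.4 gives $S(A)=O(N^{4/3})$, the same bound as for the Laplacian. Testing with the sum of the four basis functions of one such element shows that $\lambda_{\min}=O(1/N)$. By Theorem 3.3, a scheme with a single degree needs work of order at least $N^{3/2}$.

## 5. Choice of the degrees

In Theorem 4.3 the vector $\nu$ comes from the meshes. We now compute a nearly optimal $\nu$ with $D_\nu\preceq A$ from the matrix alone.

Scale $A$ so that $D=I$, and write $S=S(A)$. Let $p$ be the least even integer with $p\ge\log_2N$, and put $b=2^{1/(2p)}\le2^{1/4}$. For a positive vector $\nu$ and a shift $0<\sigma\le1$, define

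$$
V=\operatorname{diag}(\nu_i),\qquad Y=V^{-1}(A+\sigma I)^{-1}V^{-1},\qquad \ell_i=(Y^p)_{ii},\qquad W=\sum_i\nu_i .
$$

If $\operatorname{tr}Y^p\le1$, then $D_\nu\preceq A+\sigma I$. The algorithm maintains this trace bound while it reduces the shift. The current $\nu$ therefore always provides a solver for the current shifted matrix, and that solver is used to improve $\nu$.

**Algorithm 5.1.** Start with $\sigma=1$ and $\nu_i=2$ for all $i$. While $\sigma\max_i\nu_i^2>\frac12$, perform the following round.

1. Replace $\nu$ by $\nu/b$ and $\sigma$ by $\sigma/b^2$.
2. For these values, find a set $\mathcal M$ of marked indices such that
$$
\Big\{i:\ \ell_i>\frac{\nu_i}{2W}\Big\}\subset\mathcal M\subset\Big\{i:\ \ell_i\ge\frac{\nu_i}{32W}\Big\}. \tag{5.1}
$$
3. Replace $\nu_i$ by $b^3\nu_i$ for all $i\in\mathcal M$.

On termination, return $\nu^*=\sqrt2\,\nu$.

Step 2 is the only randomized step. It is described in the appendix.

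**Theorem 5.2.** *Let $0<\delta\le\frac12$. With probability at least $1-\delta$, Algorithm 5.1 stops after $O\big(S\log^4S\,\log(S/\delta)\big)$ operations and returns a vector $\nu^*$ with*

$$
D_{\nu^*}\preceq A,\qquad\sum_i\nu_i^*\le440\,S .
$$

*Proof.* Assume first that (5.1) holds in every round. We show by induction that

$$
\operatorname{tr}Y^p\le1,\qquad\sum_i\nu_i\le310\,S \tag{5.2}
$$

before and after each round. Initially $Y\preceq\frac14I$, so $\operatorname{tr}Y^p\le N4^{-p}\le1$. Also $\sum_i\nu_i=2N\le2S$ by (3.1).

*The trace bound.* Since $A+b^{-2}\sigma I\succeq b^{-2}(A+\sigma I)$, step 1 replaces $Y$ by a matrix that is at most $b^4Y$. In the rest of the induction step, $Y$, $V$, $\nu$, $\sigma$ and $W$ denote the values after step 1. Thus $\operatorname{tr}Y^p\le b^{4p}=4$.

Step 3 replaces $Y$ by $ZYZ$, where $Z$ is diagonal with entries $b^{-3}$ on $\mathcal M$ and $1$ elsewhere. The Lieb–Thirring inequality [9] states that $\operatorname{tr}(ZYZ)^p\le\operatorname{tr}(Z^pY^pZ^p)$ for positive semidefinite $Y,Z$ and $p\ge1$. Using $b^{6p}=8$ and the first inclusion in (5.1), we obtain

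$$
\operatorname{tr}(ZYZ)^p\le\frac18\sum_{i\in\mathcal M}\ell_i+\sum_{i\notin\mathcal M}\ell_i\le\frac48+\frac12=1 .
$$

*The bound on the sum.* Apply Lemma 3.1 with $F=I$ and $X=VY^pV$. By Hölder's inequality for the eigenvalues of $Y$,

$$
\operatorname{tr}AX\le\operatorname{tr}\big((A+\sigma I)X\big)=\operatorname{tr}Y^{p-1}\le N^{1/p}(\operatorname{tr}Y^p)^{1-1/p}\le8 .
$$

For $i\in\mathcal M$, the second inclusion in (5.1) gives $X_{ii}=\nu_i^2\ell_i\ge\nu_i^3/(32W)$. Therefore

$$
\sum_{i\in\mathcal M}\nu_i\le(32W)^{1/3}\cdot\tfrac54\,S^{2/3}\cdot2\le8\,W^{1/3}S^{2/3}. \tag{5.3}
$$

Suppose $W\ge182S$. Then the right side of (5.3) is at most $W/4$. Since $b^3-1\le4(b-1)$, the sum after step 3 is at most $W+(b-1)W=bW$, which was its value at the start of the round. If instead $W<182S$, the sum after step 3 is at most $b^3W\le310S$. This proves (5.2).

*Termination.* After $t$ rounds, $\sigma=2^{-t/p}$. By (5.2), the algorithm stops within $O(p\log S)$ rounds. At that point $D_\nu\preceq A+\sigma I$ and $\sigma I\preceq\frac12D_\nu$. Hence $D_{\nu^*}=\frac12D_\nu\preceq A$, and $\sum_i\nu_i^*\le310\sqrt2\,S\le440S$.

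*Probability and cost.* In round $t$, carry out step 2 by Lemma A.1 with failure probability $\delta/(2t^2)$. The hypothesis of that lemma holds whenever all earlier rounds have succeeded. All rounds therefore succeed with probability at least $1-\delta$. In that event there are $O(\log^2S)$ rounds, each costing $O(S\log^2S\,\log(S/\delta))$ operations. ∎

Combining Theorem 5.2 with Corollary 2.3 gives the main result.

**Corollary 5.3.** *Let $A$ be SPD with at most $n_z$ nonzeros per row, and let $0<\delta\le\frac12$. There is a randomized setup, using only $A$ and $\delta$, for which the following holds with probability at least $1-\delta$. The setup takes*

$$
O\big(S(A)\log^4S(A)\,\log(S(A)/\delta)\big)
$$

*arithmetic operations and produces a stationary linear iteration with $\|I-RA\|_A\le\frac12$, each step of which costs $O(S(A))$ operations. For every right-hand side and every $0<\varepsilon\le\frac12$, this iteration reduces the energy norm of the error by the factor $\varepsilon$ in $O(S(A)\log(1/\varepsilon))$ operations. The constants depend only on $n_z$.*

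## Appendix A. The marking step

We use the notation of Section 5.

**Lemma A.1.** *Suppose that $\operatorname{tr}Y^p\le4$ and $0<\delta'\le\frac12$. In*

$$
O\big(W\,p\,\log(NW)\,\log(N/\delta')\big)
$$

*operations one can compute a set $\mathcal M$ that satisfies (5.1) with probability at least $1-\delta'$.*

*Proof.* Put $B=A+\sigma I\in\mathcal I(A)$. Since $\|Y\|_2\le4^{1/p}\le2$, we have $V^{-2}\preceq2B$. The diagonal entries of $B$ are at most $2$, so $\nu_i\ge\frac12$ and $W\ge N/2$. Thus Corollary 2.3 applies to $B$ with the vector $2\nu$.

Let $\eta=1/(64p\sqrt{NW})$. Repeating Algorithm 2.1 a total of $\lceil\log_2(1/\eta)\rceil$ times from a zero initial guess defines a matrix $\widetilde R$ with

$$
\|B^{1/2}(\widetilde R-B^{-1})B^{1/2}\|_2\le\eta .
$$

One application of $\widetilde R$ costs $O(W\log(NW))$ operations. The matrix $\widetilde Y=V^{-1}\widetilde RV^{-1}$ satisfies $\|\widetilde Y-Y\|_2\le\eta\|Y\|_2\le2\eta$. Expanding the power gives

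$$
\|\widetilde Y^{p/2}-Y^{p/2}\|_2\le(4^{1/p}+2\eta)^{p/2}-2\le2(e^{p\eta}-1)\le4p\eta. \tag{A.1}
$$

Let $g^1,\dots,g^k$ be independent vectors of independent random signs. By [1], there is an absolute constant $c>0$ such that, for any fixed vector $y$,

$$
\frac34\|y\|_2\le\Big(\frac1k\sum_{l=1}^k(y^Tg^l)^2\Big)^{1/2}\le\frac54\|y\|_2
$$

with probability at least $1-2e^{-ck}$. Choose $k=O(\log(N/\delta'))$ so that, with probability at least $1-\delta'$, this holds for all rows of $Y^{p/2}$. Row $i$ has norm $\sqrt{\ell_i}$. Now compute

$$
\chi_i=\Big(\frac1k\sum_{l=1}^k(\widetilde Y^{p/2}g^l)_i^2\Big)^{1/2},\qquad \zeta_i=\Big(\frac{\nu_i}{2W}\Big)^{1/2},\qquad \mathcal M=\{i:\ \chi_i>\zeta_i/2\}.
$$

This takes $kp/2$ applications of $\widetilde Y$, which gives the stated cost.

Since $\|g^l\|_2=\sqrt N$, the bound (A.1) shows that replacing $\widetilde Y$ by $Y$ changes $\chi_i$ by at most $4p\eta\sqrt N=1/(16\sqrt W)\le\zeta_i/8$. Hence, with probability at least $1-\delta'$,

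$$
\tfrac34\sqrt{\ell_i}-\tfrac18\zeta_i\le\chi_i\le\tfrac54\sqrt{\ell_i}+\tfrac18\zeta_i\qquad\text{for all }i .
$$

If $\ell_i>\zeta_i^2$, then $\chi_i>\frac58\zeta_i$, so $i\in\mathcal M$. If $i\in\mathcal M$, then $\sqrt{\ell_i}>\frac3{10}\zeta_i$, so $\ell_i\ge\nu_i/(32W)$. These are the two inclusions in (5.1). ∎
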